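# How Much Data Does Conflict Save? Sharp Thresholds for Learning with Hidden Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data comes from hidden domains, two batches that label the same input differently must come from different domains. The LEAF method of Zhang, Jiang and Chen is built on this signal. We ask how much data the signal is worth, and answer for $K$ domains that conflict on each of $M$ unstructured inputs and are observed through batches of fixed size $n$. We count batches in units of $KM/(n(n-1))$, the point at which batches that merely *agree* on an example link up into giant clusters. For large $K$, the LEAF objective has global minimizers of vanishing accuracy below an explicit threshold $\lambda_n\in(n-1,n)$, and none above it. If the models are required to conflict with one another, every minimizer beats chance above $1-(\kappa+o(1))/\ln K$ units, where $\kappa\approx0.194$ is explicit and independent of $n$. Below that point, no learner beats chance. The lower bound rests on a second-order entropy inequality for random permutations.

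## 1. Introduction

A single predictor cannot fit data whose labels depend on an unobserved context. Zhang et al. (2021) model such data by batches, each drawn from one hidden domain. Their method, LEAF, keeps several models and allocates each batch to the one that fits it best. Its guiding idea is that conflict is a source of supervision: no model can fit two batches that disagree, so minimizing the training error separates them.

There is a second signal. If the domains conflict everywhere, two batches that contain the same labeled example come from the same domain. With $K$ domains, such an *agreement* determines the domain of one batch from that of the other, whereas a *conflict* excludes only one possibility. However, conflicts are $K-1$ times as frequent. How much data does a learner save by using them, and does the LEAF objective realize the saving?

We study this question on unstructured inputs, where agreements and conflicts are the only evidence about the allocation. Agreements join the batches into clusters, and conflicts turn the allocation of clusters into a coloring problem. Just before giant clusters appear, the cluster sizes are heavy-tailed. The largest clusters are then few enough, and meet each other often enough, that every valid coloring of them is correlated with the truth. We locate the point where this starts and show that nothing can be learned earlier.

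The paper makes three contributions:

- We determine the number of batches at which zero LEAF error starts to imply non-vanishing accuracy. It is between $n-1$ and $n$ times the number needed by agreement alone.
- We show that requiring the models to conflict removes this loss and saves a further fraction $(\kappa+o(1))/\ln K$ of the data.
- We prove that no learner saves more, including the constant $\kappa$.

### 1.1. Related work

Zhang et al. (2021) show that batches of size one do not identify the domains. They also prove a generalization bound whose allocation term vanishes only as $n\to\infty$. Vandermeulen and Scott (2019) and Aliakbarpour et al. (2024) determine batch sizes that permit learning mixtures and shared representations. We fix the batch size and determine the critical number of batches.

The closest model is clustering from sparse pairwise measurements. Saade et al. (2016) conjecture a threshold above which efficient algorithms succeed. For noiseless measurements, it is $1-1/K$ times the percolation threshold of the agreements. Ver Steeg et al. (2011) study the percolation of such constraints by methods of statistical physics. Our problem is also a form of permutation synchronization (Huroyan and Lerman, 2026), in which each observation matches individual labels rather than whole permutations.

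For the stochastic block model, Abbe and Sandon (2016) and Banks et al. (2016) show that exhaustive search can succeed below the Kesten–Stigum threshold. Coja-Oghlan et al. (2018) characterize the disassortative threshold, and Gu and Polyanskiy (2020) prove impossibility results through strong data processing. We use the first- and second-moment strategy of Achlioptas and Naor (2005) and Banks et al. Their theorems do not cover our model, in which every input imposes a $K$-wise constraint and the objects being colored are nearly critical clusters.

## 2. Problem formulation

**Notation.** We write $[k]=\{1,\dots,k\}$, $t^+=\max(t,0)$ and $\Lambda=\ln K$. Entropy and relative entropy, in nats, are $\mathrm{Ent}$ and $\mathrm{KL}$. The terms "w.h.p." and $o(1)$ refer to $M\to\infty$ with all other parameters fixed. The term $o_K(1)$ refers to the subsequent limit $K\to\infty$.

### 2.1. Domains and errors

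The inputs are $[M]$ and the labels are $[K]$. A domain set $D$ consists of $K$ domains with uniform input distribution and targets $c_1,\dots,c_K$, where $c_1(x),\dots,c_K(x)$ are distinct for every $x$. Its conflict rank, in the sense of Zhang et al., is $K$.

A batch is drawn by choosing $a\in[K]$ uniformly and labeling $n\ge2$ independent uniform inputs with $c_a$. The index $a$ is hidden. At **load** $\lambda>0$, the learner receives
$$m=\left\lfloor \frac{\lambda KM}{n(n-1)}\right\rfloor$$
independent batches $\{(x^{ij},y^{ij})\}_{j=1}^n$. It returns a model set $H=(h_1,\dots,h_K)$ of arbitrary functions $[M]\to[K]$.

**Definition 2.1** (LEAF errors; Zhang et al., 2021). The empirical and expected errors are
$$\widehat{er}(H)=\frac1m\sum_{i=1}^m\min_{b}\frac1n\sum_{j=1}^n\mathbb 1[h_b(x^{ij})\ne y^{ij}],\qquad er(H)=\frac1K\sum_{a=1}^K\min_b\Pr_x[h_b(x)\ne c_a(x)].$$

We put $\mathrm{acc}(H)=1-er(H)$, so chance accuracy is $1/K$. The minimizers of $\widehat{er}$ are the model sets with $\widehat{er}(H)=0$.

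**Definition 2.2** (Conflicting model set). A model set is *conflicting* if $h_1(x),\dots,h_K(x)$ are distinct for every $x$.

### 2.2. Clusters

An *example* is one of the $KM$ pairs $(x,y)$, and each example belongs to exactly one domain. The batches form a hypergraph on the examples. We call its components *clusters*, counting unobserved examples as clusters of size one. For $s=1+(n-1)j$ with integer $j\ge0$, put
$$w_s=\frac1s\,e^{-\lambda s/(n-1)}\frac{(\lambda s/(n-1))^j}{j!},$$
and put $w_s=0$ for other $s$.

We use the classical description of sparse random hypergraphs (Erdős and Rényi, 1960; Schmidt-Pruzan and Shamir, 1985). W.h.p., in each domain:

- For each fixed $s$, there are $(w_s/s+o(1))M$ clusters of size $s$. All but $o(M)$ clusters are *trees*, meaning that they have $j$ batches and $1+(n-1)j$ examples for some $j$.
- If $\lambda<1$, then $\sum_sw_s=1$ and all clusters have size $O(\ln M)$.
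- If $\lambda>1$, one cluster contains a fraction $1-\sum_sw_s+o(1)$ of the examples, and $\sum_sw_s<1$.

Linking batches by agreement therefore recovers a positive fraction of each target when $\lambda>1$, and only logarithmic pieces when $\lambda<1$. This is our baseline.

## 3. Theoretical analysis

We address three questions. (i) When does minimizing the LEAF objective guarantee accuracy? (ii) Can conflict push the threshold below the baseline? (iii) How far? The proofs are in Appendix A. Throughout, $n\ge2$ is fixed.

**Threshold of the LEAF objective.** Let
$$\psi(\lambda)=\frac\lambda n+\sum_{s>1}\frac{w_s}{s}.$$
The equation $\psi(\lambda)=1$ has a unique solution $\lambda_n$, and $n-1<\lambda_n<n$ (Lemma A.1). Numerically, $\lambda_2\approx1.94$.

**Theorem 3.1** (Unconstrained LEAF). *The following hold for every domain set.*

1. *If $\lambda<\lambda_n$, $\varepsilon>0$ and $K$ is sufficiently large, then w.h.p. some model set has $\widehat{er}(H)=0$ and $\mathrm{acc}(H)\le\varepsilon$.*
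2. *If $\lambda>\lambda_n$, there is $\eta_0>0$, independent of $K$, such that w.h.p. every model set with $\widehat{er}(H)=0$ has $\mathrm{acc}(H)\ge\eta_0$.*

*Remark 3.2.* The LEAF objective enforces conflicts but not agreements, since two models may memorize the same example. A conflicting model set with zero error must fit each cluster with a single model. Hence for every $\lambda>1$ its accuracy is w.h.p. at least $1-\sum_sw_s-o(1)$, whatever $K$ is.

**Learning below the baseline.** Define
$$\kappa=\frac1{2\sqrt\pi}\,\max_{t>0}\frac{\left(\int_t^\infty z^{-3/2}e^{-z}\,dz\right)^2}{\int_t^\infty z^{-5/2}e^{-z}\,dz}\approx0.194 .$$

**Theorem 3.3** (LEAF with conflicting models). *Let $0<\gamma<\kappa$. There is $\eta_0>0$ such that, for all sufficiently large $K$, all $\lambda\ge1-\gamma/\ln K$ and every domain set, w.h.p. every conflicting model set with $\widehat{er}(H)=0$ has $\mathrm{acc}(H)\ge\eta_0/\ln K$.*

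**Optimality.** The next result applies to all learners, regardless of computation.

**Theorem 3.4** (Impossibility). *Let $\gamma>\kappa$, let $K$ be sufficiently large, and let $\lambda\le1-\gamma/\ln K$. If the domain set is uniformly random, every learner satisfies $\mathbb E\,\mathrm{acc}(H)=1/K+o(1)$.*

*Remark 3.5.* The minimax threshold for beating chance is therefore
$$\lambda^*=1-\frac{\kappa+o_K(1)}{\ln K}.$$
Across a window of width $o_K(1)/\ln K$, the best accuracy rises from $1/K$ to order at least $1/\ln K$.

**An entropy inequality.** Two conflicting model sets differ at each input by a permutation, and Theorem 3.4 requires a precise count of such pairs. For a random permutation $\pi$ of $[K]$ with any law, let $\rho_{ab}=\Pr[\pi(a)=b]$ and
$$\Delta(\pi)=\mathrm{Ent}(\pi)-\sum_a\mathrm{Ent}(\pi(a))+\ln\frac{K^K}{K!}.$$
This vanishes for uniform $\pi$. Put $u=1/K$ and $\tau=\Lambda^{-5}$. For a probability vector $p$ on $[K]$, define
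$$g(p)=\sum_{i:\,p_i>\tau}p_i,\qquad v(p)=\sum_i(p_i-u)^+,\qquad \chi(p)=\sum_i\frac{(p_i-u)^2}{\max(p_i,u)}.$$
A *line* of $\rho$ is a row or a column.

**Lemma 3.6.** *There is an absolute constant $C$ such that, for $0<\theta\le e^{-8}$ and $K\ge K_0(\theta)$, every random permutation satisfies*
$$\Delta(\pi)\le\frac12\sum_{\text{columns }p}g(p)^2+C\sum_{\text{lines }p}\Big(\theta\,g(p)^2+\theta^{-6}g(p)v(p)^2+\Lambda^{-4}\chi(p)\Big).$$

**Comparison with known entropy and permanent bounds.** The coefficient $\frac12$ is what makes Theorems 3.3 and 3.4 match. The subadditivity inequality of Bristiel and Caputo (2021) gives a bound that is linear in the mass $g$ of the large entries. The Bethe bound of Anari and Rezaei (2018) has an additive error of order $K$, and the expansion of McCullagh (2012) concerns matrices with entries of order $1/K$. Our proof uses the random-order method of Radhakrishnan (1997) and Anari and Rezaei, after first revealing the large entries. A related partial encoding appears in Anari (2026).

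## 4. Limitations and discussion

In this model, conflict saves a fraction of the data that decays only logarithmically in $K$. The unconstrained LEAF objective does not guarantee this saving. Several questions remain.

**Computation.** Theorem 3.3 gives no efficient algorithm. The conjecture of Saade et al. suggests that efficient learners can save a fraction $1/K$, and we do not know whether they can save more. Theorem 3.1 concerns the worst minimizer, which gradient descent need not select.

**Scope.** The results assume large $K$, noiseless labels and unstructured inputs. Models that generalize across inputs can detect conflicts between batches that share no input, and their thresholds may differ.

## References

- Abbe, E. and Sandon, C. (2016). Crossing the KS threshold in the stochastic block model with information theory. *ISIT*.
- Achlioptas, D. and Naor, A. (2005). The two possible values of the chromatic number of a random graph. *Ann. of Math.* 162.
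- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N. and Ullman, J. (2024). Metalearning with very few samples per task. arXiv:2312.13978.
- Alon, N. and Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.* 26.
- Anari, N. (2026). Beyond the Bethe approximation of the permanent. arXiv:2608.28031.
- Anari, N. and Rezaei, A. (2018). A tight analysis of Bethe approximation for permanent. arXiv:1811.02933.
- Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. arXiv:1607.01760.
- Bristiel, A. and Caputo, P. (2021). Entropy inequalities for random walks and permutations. arXiv:2109.06009.
- Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* 333.
- Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13.
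- Erdős, P. and Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.
- Gu, Y. and Polyanskiy, Y. (2020). Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. arXiv:2005.05444.
- Huroyan, V. and Lerman, G. (2026). Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502.
- Kahn, J. (1996). Asymptotically good list-colorings. *J. Combin. Theory Ser. A* 73.
- McCullagh, P. (2012). An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
- Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77.
- Saade, A., Lelarge, M., Krzakala, F. and Zdeborová, L. (2016). Clustering from sparse pairwise measurements. arXiv:1601.06683.
- Schmidt-Pruzan, J. and Shamir, E. (1985). Component structure in the evolution of random hypergraphs. *Combinatorica* 5.
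- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Ver Steeg, G., Galstyan, A. and Allahverdyan, A. (2011). Statistical mechanics of semi-supervised clustering in sparse graphs. arXiv:1101.4227.
- Zhang, T., Jiang, Y. and Chen, F. (2021). A method of supervised learning from conflicting data with hidden contexts. arXiv:2108.12113.

## A. Proofs

Constants $C$ may change between lines and never depend on $K$ or $M$. W.h.p., domain $a$ supplies $m_a=(\lambda/(n(n-1))+o(1))M$ batches.

We will use *two-stage sampling*. First draw the hypergraph of each domain on $M$ abstract vertices. Then match these vertices to the inputs by $K$ independent uniform bijections. This does not change the law of the data.

### A.1. Technical lemmas

**Lemma A.1.** *The function $\psi$ is continuous and strictly increasing, and $\psi(n-1)<1<\psi(n)$.*

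*Proof.* Continuity follows from $w_s\le1/s$. Write
$$\psi(\lambda)=\Big[\frac\lambda n-1+\sum_s\frac{w_s}s\Big]+1-e^{-\lambda/(n-1)}.$$
The bracket is the limit of $((n-1)m_a-M+\#\text{clusters})/M$ in one domain. Adding a batch cannot decrease this quantity, so $\psi$ is strictly increasing.

Each nonsingleton cluster contains a batch, and a positive fraction of them contain two. Hence $0<\sum_{s>1}w_s/s<\lambda/(n(n-1))$, which gives $\lambda/n<\psi(\lambda)<\lambda/(n-1)$. ∎

**Lemma A.2** (Nearly critical clusters). *Fix $\gamma>0$, let $\lambda=1-\gamma/\Lambda$, and let $K$ be large. The following hold uniformly over sequences $x_s\in[0,1]$.*

1. *We have $\frac12\left(\sum_sw_sx_s\right)^2\le(\kappa/\gamma+o_K(1))\,\Lambda\sum_sw_sx_s/s$. Asymptotic equality holds for $x_s=\mathbb 1[s\ge s_*]$, for some $s_*$ with $\sum_{s\ge s_*}w_s=\Theta(1/\Lambda)$.*
2. *We have $\left(\sum_sw_sx_s\right)^3\le C\sum_sw_sx_s^2/s$.*
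3. *There is $1\le s_0\le C\Lambda^3$ with $\sum_{s>s_0}sw_s\le1/K$.*

*Proof.* Put $\xi=\lambda-1-\ln\lambda\sim\gamma^2/(2\Lambda^2)$. For $s=1+(n-1)j$ with $j\ge1$, Stirling's formula gives $w_s=\Theta(j^{-3/2}e^{-\xi j})$ uniformly, and more precisely
$$w_s=\big(1+O(1/j)+o_K(1)\big)\frac{j^{-3/2}e^{-\xi j}}{(n-1)\sqrt{2\pi}}.$$
Part 3 follows by summing a geometric series.

For part 1, let $W_j$ and $N_j$ be the sums of $w_s$ and of $w_s/s$ over $s\ge1+(n-1)j$. Uniformly for $t=\xi j$ in compact subsets of $(0,\infty)$,
$$W_j\sim\frac{\xi^{1/2}\int_t^\infty z^{-3/2}e^{-z}dz}{(n-1)\sqrt{2\pi}},\qquad N_j\sim N_{j+1}\sim\frac{\xi^{3/2}\int_t^\infty z^{-5/2}e^{-z}dz}{(n-1)^2\sqrt{2\pi}}.$$
Taking $t$ at the maximum that defines $\kappa$ proves the equality statement.

For a general sequence with $\sum w_sx_s>0$, choose $j\ge0$ with $W_{j+1}<\sum w_sx_s\le W_j$. Since $1/s$ is decreasing, $\sum w_sx_s/s\ge N_{j+1}$. It therefore suffices to bound $W_j^2/(2N_{j+1})$. This ratio is $O(\sqrt{j+1})$ for $\xi j\le1$ and $O(\xi^{-1/2}e^{-\xi j})$ for $\xi j\ge1$. It is thus below $\kappa\Lambda/\gamma$ when $t$ lies outside a suitable compact set. Inside that set, the displayed asymptotics apply.

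For part 2, there is $C_0\ge1$ such that $\sum_{s>z}w_s\le C_0z^{-1/2}$ and $\sum_{s\le z}sw_s\le C_0z^{1/2}$ for all $z\ge1$. Put $y=\sum w_sx_s$ and, if $y>0$, take $z=(2C_0/y)^2$. By Cauchy–Schwarz,
$$\frac{y^2}4\le\Big(\sum_{s\le z}w_sx_s\Big)^2\le\frac{2C_0^2}{y}\sum_s\frac{w_sx_s^2}s.\qquad∎$$

**Lemma A.3** (Kahn, 1996). *For all $r$ and $\delta>0$ there is $\zeta>0$ with the following property. Suppose a hypergraph has edges of size at most $r$, every vertex lies in at most $d$ edges, and every pair of vertices lies in at most $\zeta d$ edges. Given lists of at least $(1+\delta)d$ colors, the edges can be colored from their lists so that intersecting edges receive different colors.*

### A.2. Proof of Theorem 3.1

**Part 1.** Choose $\delta\in(0,1/5)$ with $\psi(\lambda)\le1-5\delta$, and an integer $L\ge\lambda/\delta$. Put $r=n^2L$. We cut the clusters into bounded groups and then allocate the groups without regard to their domains.

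*Forming groups.* Call two batches adjacent if they share an example, and take a depth-first search tree of the batches in each cluster. The children of a batch are pairwise nonadjacent, so there are at most $n$ of them. Repeatedly cut off a minimal descendant subtree with at least $L$ batches. This splits each cluster into connected *groups* of at most $nL$ batches, of which at most one has fewer than $L$.

A group of $j$ batches has at most $(n-1)j+1\le r$ inputs. Summing over the groups of one domain, the number of group–input incidences is w.h.p. at most
$$(n-1)m_a+\frac{m_a}L+\Big(\sum_{s>1}\frac{w_s}s+o(1)\Big)M\le(1-3\delta)M.$$

*Exceptional batches.* Call an input *overloaded* if it lies in more than $(1-2\delta)K$ groups, or in more than $K^{2/3}$ groups of one domain. Form the groups in the first stage of the two-stage sampling, and condition on that stage.

The $K$ domain-wise group counts at an input are then independent, with means at most $1-3\delta$. Their second moments are w.h.p. bounded by a constant, since each count is at most the degree of a random example. By the Chebyshev and Markov inequalities, an input is overloaded with probability $O(K^{-1/3})$. These events are asymptotically pairwise independent as $M\to\infty$. So w.h.p. at most $CK^{-1/3}M$ inputs are overloaded.

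Fix a small $\alpha>0$, independent of $K$. For a fixed set of $\lceil\alpha M\rceil$ inputs, the Chernoff bound shows that, with probability $1-e^{-\Omega(KM)}$, at most $2n\alpha m$ batches meet the set and at most $n^2\alpha^2m$ batches contain two of its inputs. For large $K$, this holds w.h.p. for all such sets simultaneously.

Start from the set of overloaded inputs. Repeatedly add an input that lies in more than $\delta K/r$ batches meeting the current set. (This closure step follows Alon and Kahale, 1997.) If the set reached size $\lceil\alpha M\rceil$, at least $\alpha M/2$ inputs would have been added. Then at least $\alpha\delta KM/(2rn)$ batches would contain two of its inputs, which is impossible for small $\alpha$. So the process stops earlier.

Call a batch *exceptional* if it meets the final set. Allocate each exceptional batch of domain $a$ to model $a$, and remove it from its group.

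*Allocating the rest.* Each remaining nonempty group shares inputs with at most $\delta K$ exceptional batches. Give it the list of models not used by those batches, which has size at least $(1-\delta)K$.

Split the groups of each domain into at most $3M/K$ bundles of at most $K/2$ groups. Form a hypergraph with one edge per group, consisting of its inputs and one extra vertex representing its bundle. All degrees are at most $(1-2\delta)K$, and an input and a bundle vertex share at most $K^{2/3}$ edges.

W.h.p. two inputs share at most two edges. Otherwise the original groups would give three edge-disjoint paths of bounded length between them in the input–batch incidence graph. The union of these paths has more edges than vertices, and the expected number of such bounded subgraphs is $O(1/M)$.

For large $K$, Lemma A.3 now allocates the groups to models from their lists. No model receives two conflicting batches, and each model receives at most one group from each bundle.

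Define $h_b$ to fit its batches, and give it independent uniform labels on all other inputs. Then $\widehat{er}(H)=0$. Model $h_b$ agrees with $c_a$ on at most $3rM/K$ inputs from its groups, and w.h.p. on at most $2M/K$ randomly labeled inputs. Any other agreement comes from an exceptional batch of domain $a$. Hence
$$\mathrm{acc}(H)\le\frac{3r+2}K+\frac{2n^2\alpha m}{KM}\le\varepsilon$$
for small $\alpha$ and large $K$.

**Part 2.** Choose $\delta\in(0,1/2)$ with $\psi':=\psi(\lambda)-\delta\lambda>1$. We claim that for some $\eta>0$ independent of $K$, w.h.p. any $j$ batches of one domain that cover at most $\eta M$ inputs cover at least $(n-1-\delta)j$ inputs.

A violation gives a set of $i\le\eta M$ inputs containing $j=\lfloor i/(n-1-\delta)\rfloor+1$ batches. For a given $i$, its probability is at most
$$\binom Mi\binom{m_a}j\Big(\frac iM\Big)^{nj}\le\big(C(i/M)^\delta\big)^j .$$
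Choose $\eta$ with $C\eta^\delta\le1/2$. Since $j\ge i/n$, the sum over $i$ tends to zero by dominated convergence. This proves the claim.

Let $\widehat{er}(H)=0$, and allocate each batch to a model that fits it. Let $V_{ab}$ be the set of inputs in the batches of domain $a$ allocated to model $b$. Since $h_b=c_a$ on $V_{ab}$, the sets $V_{1b},\dots,V_{Kb}$ are disjoint. Therefore $\sum_{a,b}|V_{ab}|\le KM$.

Suppose domain $a$ has $|V_{ab}|\le\eta M$ for all $b$. Each tree cluster with $j\ge1$ batches contributes at least $(n-1)j+1$ to $\sum_b|V_{ab}|$. By the claim, the remaining batches contribute at least $n-1-\delta$ times their number. Thus
$$\sum_b|V_{ab}|\ge(n-1-\delta)m_a+\Big(\sum_{s>1}\frac{w_s}s-o(1)\Big)M\ge\psi'M.$$
There are at most $K/\psi'$ such domains, so $\mathrm{acc}(H)\ge\eta(1-1/\psi')$. ∎

### A.3. Proof of Theorem 3.3

Additional batches only remove minimizers, so take $\lambda=1-\gamma/\Lambda$. A conflicting model set colors the example $(x,y)$ with the unique $b$ such that $h_b(x)=y$. If $\widehat{er}(H)=0$, this coloring is constant on clusters.

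Call a cluster *large* if its size is at least the $s_*$ of Lemma A.2. Put $W=\sum_{s\ge s_*}w_s$ and $N=\sum_{s\ge s_*}w_s/s$. W.h.p. each domain has $(N+o(1))M$ large clusters, containing $(W+o(1))M$ examples. Since $\gamma<\kappa$, there is $\eta>0$ such that, for large $K$,
$$N\Lambda\le(1-4\eta)W^2/2.\tag{1}$$

Condition on the first stage of the sampling, and fix a coloring of the large clusters. Let $A_{ab}M$ be the number of their examples with domain $a$ and color $b$. Call the coloring *valid* if, after the second stage, no input carries the same color twice.

The colors that domain $a$ places on the inputs, with a blank for small clusters, form a uniform sequence with prescribed frequencies. This is an i.i.d. sequence conditioned on an event of probability at least $(M+1)^{-K-1}$. The coloring is therefore valid with probability at most $e^{o(M)}\Phi^M$. Here $\Phi$ is the probability of no collision when each $a$ independently picks color $b$ with probability $A_{ab}$, and otherwise picks nothing.

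Bin loads of independent balls are negatively associated (Dubhashi and Ranjan, 1998). In particular, the probability that all loads are at most one is at most the product of the individual probabilities. With $y_b=\sum_aA_{ab}$, and using $A_{ab}\le1/2$,
$$\ln\Phi\le\sum_b\ln\Big[\prod_a(1-A_{ab})\Big(1+\sum_a\frac{A_{ab}}{1-A_{ab}}\Big)\Big]\le\sum_b\big[\ln(1+y_b)-y_b\big]+2\|A\|_F^2 .$$
The $y_b$ have mean $W+o(1)$, and $W=o_K(1)$. By concavity, $\|A\|_F^2\le\eta KW^2/2$ implies $\ln\Phi\le-(1-3\eta)KW^2/2$.

There are $\exp(KM(N\Lambda+o(1)))$ colorings. By (1) and a union bound, w.h.p. every valid one has $\|A\|_F^2>\eta KW^2/2$. Consequently
$$\mathrm{acc}(H)\ge\frac1K\sum_a\max_bA_{ab}\ge\frac{\|A\|_F^2}{K(W+o(1))}\ge\frac{\eta W}3=\Omega(1/\Lambda).\qquad∎$$

### A.4. Proof of Lemma 3.6

For large $K$ we have $\tau\ge2u$, so $g\le2v$. Cauchy–Schwarz gives $v^2\le\chi$. Write $\rho_a$ for row $a$, and put $X=\sum_a\chi(\rho_a)$.

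Call an entry of $\rho$ *heavy* if it exceeds $\tau$, and *light* otherwise. A heavy entry is *marked* if its row and column both have $v\le\theta$. The unmarked heavy entries have total mass at most
$$E:=\theta^{-2}\sum_{\text{lines }p}g(p)v(p)^2.$$

Let $q_a$ and $q'_b$ be the marked masses of row $a$ and column $b$. Each is at most $2\theta$, and at most the value of $g$ on its line. Put $\bar q=\frac1K\sum_aq_a$. If $\bar q>\theta^2$, subadditivity of entropy gives
$$\Delta\le K\le\theta^{-6}\sum_aq_a^3\le4\theta^{-6}\sum_ag(\rho_a)v(\rho_a)^2,$$
and we are done. Assume from now on that $\bar q\le\theta^2$.

**Revealing the marked entries.** Let $B$ be $\rho$ with its marked entries set to zero, and put
$$Q_{ab}=\frac{B_{ab}}{(1-q_a)(1-q'_b)}\le2\rho_{ab},\qquad Q_a(V)=\sum_{b\in V}Q_{ab}.$$
Let $F_a=\pi(a)$ if $(a,\pi(a))$ is marked, and $F_a=*$ otherwise. Put $S=\{a:F_a\ne*\}$, $T=\pi(S)$, $J=|S|$ and $k=K-J$. With $I=\sum_a\mathrm{Ent}(F_a)-\mathrm{Ent}(F)\ge0$, we have
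$$\mathrm{Ent}(F)-\sum_a\mathrm{Ent}(\pi(a))=-I+\sum_{a,b}B_{ab}\ln B_{ab}-\sum_a(1-q_a)\ln(1-q_a).\tag{2}$$

Order the rows uniformly at random, independently of $\pi$. For $a\notin S$, let $L_a$ be the set of columns that are outside $T$ and unused by earlier rows. Predict $\pi(a)$ with probabilities proportional to $Q_{ab}$ on $L_a$. Gibbs' inequality gives
$$\mathrm{Ent}(\pi\mid F)\le\mathbb E\sum_{a\notin S}\big[\ln Q_a(L_a)-\ln Q_{a\pi(a)}\big].\tag{3}$$

Put $R_a=\mathbb E\big[\ln\big(kQ_a(L_a)/|L_a|\big)\,\big|\,\pi\big]$. We have $\prod_{a\notin S}|L_a|=k!$. Also $\ln\frac{K^Kk!}{K!\,k^k}\le J$, because $(1+1/i)^i\le e$, and $\mathbb EJ=\sum_bq'_b$. Adding (2) and (3) yields
$$\Delta\le\sum_b\big[q'_b+(1-q'_b)\ln(1-q'_b)\big]-I+\mathbb E\sum_{a\notin S}R_a.\tag{4}$$
Since $q+(1-q)\ln(1-q)\le q^2/2+q^3/2$, the first sum is at most $(\frac12+\theta)\sum_b(q'_b)^2$. This is the main term.

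**Bounding the unmarked rows.** Put $x_a=Q_a([K]\setminus T)$ and $z_a=Q_{a\pi(a)}$. Fix $\pi$ and $a\notin S$. The size $i=|L_a|$ is uniform on $[k]$. Given $i$, the set $L_a\setminus\{\pi(a)\}$ is a uniform $(i-1)$-subset of the other columns outside $T$. For $k\ge2$, it follows that
$$\mathbb E\big[kQ_a(L_a)/i\,\big|\,\pi,i\big]=x_a+\frac{k-i}{(k-1)i}(kz_a-x_a).$$
Using $\ln t\le t-1$, we obtain
$$R_a\le x_a-1+\omega(kz_a-x_a),\qquad \omega=\frac1{k-1}\sum_{i=2}^k\frac1i\le\frac{2\Lambda}k.\tag{5}$$
For $k=1$ this holds with $\omega=0$. Separately, $Q_a(L_a)\le x_a$ and $k^k/k!\le e^k$ give
$$R_a\le(x_a-1)+1.\tag{6}$$

If there are no heavy entries, then $k=K$, $x_a=1$ and $Q=\rho$. In this case (4) and (5) give $\Delta\le K\omega\sum_{a,b}(\rho_{ab}-u)^2\le2\Lambda\tau X$, as required.

Otherwise $X\ge\tau/4$. For large $K$, we then have
$$\bar v:=\frac1K\sum_av(\rho_a)\le\sqrt{X/K}\le\tau X,\qquad \bar q\le2\tau X.\tag{7}$$
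Use (6) when $(a,\pi(a))$ is heavy, and (5) when it is light. In the light case,
$$\omega(kz_a-x_a)\le2\Lambda(z_a-u)^++\frac{2\Lambda}k(1-x_a)^+ .$$
For the first term, $(Q_{ab}-u)^+\le2(\rho_{ab}-u)^++2u(q_a+q'_b)$, so
$$\sum_{\text{light}}\rho_{ab}(Q_{ab}-u)^+\le2\tau X+2\bar v+4\bar q.$$
For the second term, $Q_a([K])\ge1$ gives $1-x_a\le Q_a(T)$, and $\sum_aQ_a(T)\le2J$. Hence
$$\frac1k\sum_{a\notin S}(1-x_a)^+\le\min(1,2J/k)\le3J/K,$$
whose expectation is $3\bar q$. Together with (7), these estimates give
$$\mathbb E\sum_{a\notin S}R_a\le G+E+C\Lambda\tau X,\qquad G:=\mathbb E\sum_{a\notin S}(x_a-1).\tag{8}$$

**Absorbing $G$ into $I$.** The choice of $Q$ ensures $\mathbb Ex_a=\sum_bQ_{ab}(1-q'_b)=1$. With $\mu_a=\mathbb EQ_a(T)$, we therefore have
$$G=\sum_a\Big(\mathbb E\big[\mathbb 1[a\in S]\,Q_a(T)\big]-q_a\mu_a\Big).$$
We use the following consequence of the variational formula for relative entropy:
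$$\mathrm{KL}(P\|P_0)\ge\mathbb E_Pf-\mathbb E_{P_0}(e^f-1).\tag{9}$$

For a fixed order of the rows, $I$ is the sum over $a$ of the mutual information between $F_a$ and the earlier coordinates of $F$. Let $T_{<a}$ be the part of $T$ used by rows before $a$, and put $\phi_a=4Q_a(T_{<a})$. Applying (9) to each mutual information, with $f=\mathbb 1[a\in S]\phi_a$, gives
$$I\ge\sum_a\Big(\mathbb E\big[\mathbb 1[a\in S]\phi_a\big]-q_a\mathbb E(e^{\phi_a}-1)\Big).$$
We always have $\phi_a\le8$. If $q_a>0$, then $v(\rho_a)\le\theta$, so $\phi_a\le8(\theta+J/K)$ and
$$e^{\phi_a}-1\le(1+16\theta)\phi_a+e^8\,\mathbb 1[J>\theta K].$$
Since $Q$ vanishes on marked entries, the average of $\phi_a$ over orders is $2Q_a(T)$. Putting $t=e^8K\bar q\le\theta K$, we obtain
$$2G\le I+32\theta\sum_aq_a\mu_a+t\Pr[J>\theta K].$$

Now apply (9) to the law of $F$ and the product $P_0$ of its marginals, with $f=t\,\mathbb 1[J>\theta K]$. The Chernoff bound gives $P_0(J>\theta K)\le(e\bar q/\theta)^{\theta K}$, so
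$$t\Pr[J>\theta K]\le I+(e^2\bar q/\theta)^{\theta K}\le I+\bar q.$$
The last step uses $e^2\bar q/\theta\le e^2\bar q^{1/2}\le\bar q^{1/4}$ and $\theta K\ge4$. Finally,
$$\sum_aq_a\mu_a\le2\sum_{a,b}q_a\rho_{ab}q'_b\le\sum_aq_a^2+\sum_b(q'_b)^2.$$
Thus $G\le I+16\theta\sum_{\text{lines}}g(p)^2+\bar q/2$. Substituting into (8) and (4), and using (7), proves the lemma. ∎

### A.5. Proof of Theorem 3.4

A learner may discard batches, so take $\lambda=1-\gamma/\Lambda$. Let $U$ be the uniform distribution on $[K]$.

**Lemma A.4.** *There is $\eta>0$ such that the following holds for large $K$. Let $r_s$ be doubly stochastic $K\times K$ matrices with rows $r_{s,a}$, and let $\pi$ have marginal matrix $\rho=\sum_sw_sr_s$. Then*
$$\Delta(\pi)\le(1-\eta)\,\mathcal C,\qquad\text{where }\ \mathcal C=\sum_s\frac{w_s}s\sum_a\mathrm{KL}(r_{s,a}\|U).$$

*Proof.* Let $p=\sum_sw_sp_s$ be a line of $\rho$, where $p_s$ is the corresponding line of $r_s$. Put $\mathcal C_p=\sum_s(w_s/s)\mathrm{KL}(p_s\|U)$. These costs sum to $\mathcal C$ over the rows, and also over the columns. We bound each term of Lemma 3.6 by $\mathcal C_p$.

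Let $x_s$ be the total mass of the entries of $p_s$ that exceed $\tau/\Lambda$. Then $\sum_sw_sx_s\ge(1-1/\Lambda)g(p)$. Every term of
$$\mathrm{KL}(p_s\|U)=\sum_i\big[p_{s,i}\ln(Kp_{s,i})-p_{s,i}+u\big]$$
is nonnegative, so $\mathrm{KL}(p_s\|U)\ge x_s(\ln(K\tau/\Lambda)-1)=(1-o_K(1))\Lambda x_s$. Parts 1 and 2 of Lemma A.2 give
$$\tfrac12g(p)^2\le(\kappa/\gamma+o_K(1))\,\mathcal C_p,\qquad g(p)^3\le C\,\mathcal C_p/\Lambda.$$

Next, $v(p)\le\sum_sw_sv(p_s)$ by convexity, and $\mathrm{KL}(p_s\|U)\ge2v(p_s)^2$ by Pinsker's inequality. Part 2 of Lemma A.2 gives $v(p)^3\le C\mathcal C_p$. Hence $g(p)v(p)^2\le C\Lambda^{-1/3}\mathcal C_p$.

Finally, Cauchy–Schwarz gives
$$(p_i-u)^2\le\Big(\sum_s\frac{w_s}s\frac{(p_{s,i}-u)^2}{p_{s,i}+u}\Big)\Big(\sum_ssw_s(p_{s,i}+u)\Big).$$
By part 3 of Lemma A.2, the second factor is at most $s_0(p_i+u)+2u\le4s_0\max(p_i,u)$. Also $\sum_i(p_{s,i}-u)^2/(p_{s,i}+u)\le2\,\mathrm{KL}(p_s\|U)$, by Taylor's theorem. So $\chi(p)\le C\Lambda^3\mathcal C_p$.

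Lemma 3.6 now gives $\Delta\le(\kappa/\gamma+C\theta+o_K(1))\,\mathcal C$ for each fixed $\theta$. Choose $\theta$ small and then $K$ large. ∎

To prove the theorem, we show that two samples from the posterior are uncorrelated.

**The posterior.** Identify $D$ with the coloring $\sigma$ that assigns each example to its domain. It is uniform among the $K!^M$ colorings that use each color once at each input. Let $\mathcal P$ be the partition into clusters. Let $N_{s,a}$ count the clusters of size $s$ and color $a$, and put $N_s=\sum_aN_{s,a}$.

We reveal the array $\mathbf N=(N_{s,a})$ to the learner. By Section 2.2, it suffices to consider sequences of arrays supported on $s=O(\ln M)$ with $N_{s,a}/M\to w_s/s$ for each $s$ and $a$.

Let $\Omega$ be the set of pairs $(\sigma,\mathcal P)$ with monochromatic parts and counts $\mathbf N$. By symmetry, given $\mathbf N$, the true pair is uniform on $\Omega$. All colorings consistent with the batches have equal likelihood. So the posterior is uniform on the $Z(\mathcal P)$ colorings with $(\sigma,\mathcal P)\in\Omega$.

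Let $\sigma'$ be a second, conditionally independent sample from the posterior. Let $M\rho_{ab}$ count the examples with $\sigma=a$ and $\sigma'=b$. Fix $\delta>0$, and call the pair *correlated* if $\max_{a,b}|\rho_{ab}-u|\ge\delta$. Let $Y(\mathcal P)\le Z(\mathcal P)^2$ count the correlated pairs in the posterior support. Let $\Pi$ be the set of all partitions of the examples with $N_s$ parts of size $s$ for each $s$. By Cauchy–Schwarz,
$$\Pr[\text{correlated}\mid\mathbf N]=\frac1{|\Omega|}\sum_{\mathcal P:\,Z>0}\frac{Y(\mathcal P)}{Z(\mathcal P)}\le\frac1{|\Omega|}\sum_{\mathcal P\in\Pi}\sqrt{Y(\mathcal P)}\le\Big(\frac{|\Pi|\sum_{\mathcal P}Y(\mathcal P)}{|\Omega|^2}\Big)^{1/2}.\tag{10}$$

**Counting correlated pairs.** Classify the triples $(\sigma,\sigma',\mathcal P)$ by the numbers $N_{s,ab}$ of parts of size $s$ with colors $(a,b)$. There are $e^{O(\ln^2M)}$ classes, and in each of them $M\rho_{ab}=\sum_ssN_{s,ab}$.

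Let $\nu(\rho)$ count the sequences of $M$ permutation matrices with sum $M\rho$, and put $\beta=\prod_s(s!)^{N_s}$. Then
$$|\Pi|=\frac{(KM)!}{\beta\prod_sN_s!},\qquad|\Omega|=\frac{K!^M\,M!^K}{\beta\prod_{s,a}N_{s,a}!},$$
and a class contains $K!^M\nu(\rho)\prod_{a,b}(M\rho_{ab})!\big/\big(\beta\prod_{s,a,b}N_{s,ab}!\big)$ triples. Its contribution to the last fraction in (10) is therefore
$$\left[\frac{\nu(\rho)}{K!^M}\cdot\frac{(KM)!}{M!^K}\cdot\prod_a\frac{\prod_b(M\rho_{ab})!}{M!}\right]\prod_s\frac{\prod_a(N_{s,a}!)^2}{N_s!\prod_{a,b}N_{s,ab}!}.\tag{11}$$

Let $\pi$ be the first coordinate of a uniformly random sequence counted by $\nu(\rho)$. It has marginal matrix $\rho$, and $\ln\nu(\rho)\le M\,\mathrm{Ent}(\pi)$ by subadditivity. By Stirling's formula, the bracket in (11) is at most $\exp(M\Delta(\pi)+o(M))$. Each factor indexed by $s$ is the hypergeometric probability of a contingency table, so it is at most one.

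For each $M$, choose the correlated class with the largest contribution. Every subsequence has a further subsequence along which the law of $\pi$ converges and, for each $s$ with $w_s>0$, the matrix $(sN_{s,ab}/(Mw_s))_{a,b}$ converges to a doubly stochastic matrix $r_s$. Since $\sum_sw_s=1$, the limit of $\rho$ is $\sum_sw_sr_s$. This limit is not uniform, so $\mathcal C>0$.

By Stirling's formula, the factor indexed by a fixed $s$ with $w_s>0$ equals
$$\exp\Big(-M\frac{w_s}s\sum_a\mathrm{KL}(r_{s,a}\|U)+o(M)\Big).$$
Keep finitely many of these factors, and then let their number grow. This shows that the upper exponential rate of (11) is at most $\Delta(\pi)-\mathcal C$, evaluated at the limit. By Lemma A.4, this is at most $-\eta\mathcal C<0$. Hence (10) tends to zero, and $\rho_{ab}\to u$ in probability for all $a,b$.

**From overlap to accuracy.** Fix a domain $a$. Let $f_\sigma$ be the vector indexed by examples with entries $\mathbb 1[\sigma(x,y)=a]-u$. Then $\langle f_\sigma,f_{\sigma'}\rangle=M(\rho_{aa}-u)$. The posterior mean $\Sigma$ of $f_\sigma f_\sigma^\top$ therefore satisfies
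$$\mathbb E\|\Sigma\|_F^2=M^2\,\mathbb E(\rho_{aa}-u)^2=o(M^2).$$

Let $h$ be one of the learner's models, and let $\mathbb 1_h$ be the indicator vector of its graph, so that $\|\mathbb 1_h\|^2=M$. Then
$$\mathbb E\Big(\Pr_x[h(x)=c_a(x)]-\frac1K\Big)^2=\frac{\mathbb E[\mathbb 1_h^\top\Sigma\,\mathbb 1_h]}{M^2}\le\frac{\mathbb E\|\Sigma\|_F}M=o(1).$$
There are only $K^2$ pairs of a model and a domain, so $\mathbb E\,\mathrm{acc}(H)=1/K+o(1)$. ∎
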